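# A Short Proof of a Linear-Query 6-Approximation for Non-Monotone Submodular Maximization under Matroid and Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of the manuscript *Non-Monotone Submodular Maximization under Matroid and Knapsack constraints* (Anonymous, Theorem 5.3) asserts a deterministic factor of $6+\epsilon$ with $O(n\log(1/\epsilon)/\epsilon)$ value queries. We give a short, self-contained proof of a stronger guarantee: factor $6$ with $O(n)$ value queries. The proof establishes one inequality for a single scan of the ground set and sums it over consecutive scans, where it telescopes. Our algorithm differs from the manuscript's algorithm ITW. A change is necessary: we show that the approximation factor of ITW is unbounded, even for an additive objective and a partition matroid.

## 1. Introduction

Selection problems in data summarization, recommendation and revenue maximization often combine a diversity requirement with a spending limit. They are modelled by maximizing a non-negative submodular function over the sets that are independent in a matroid and fit a budget. Following (Anonymous), we call this problem SMMB and measure efficiency by the number of evaluations of the objective. Table 1 lists the closest results.

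*Table 1. Deterministic algorithms for non-monotone objectives. Here $n$ is the size of the ground set and $r$ is the rank. † This claim is refuted in Section 6.*

| Reference | Constraint | Factor | Value queries |
|---|---|---|---|
| (Han et al., 2020) | matroid | $4+\epsilon$ | $O(n\log(r/\epsilon)/\epsilon)$ |
| (Balkanski et al., 2024) | matroid | $11.66$ | $2n$ |
| (Pham et al., 2023) | knapsack | $6+\epsilon$ | $O(n\log(1/\epsilon)/\epsilon)$ |
| (Liu & Zhang, 2026) | knapsack | $4+\epsilon$ | $O(n\log^2(1/\epsilon)/\epsilon^2)$ |
| (Gu et al., 2023) | both | $7.83+\epsilon$ | $\tilde O(n^2/\epsilon)$ |
| ITW (Anonymous)† | both | $6+\epsilon$ | $O(n\log(1/\epsilon)/\epsilon)$ |
| **QuotaSwap (this work)** | both | $6$ | $O(n)$ |

The existing argument for the factor $6+\epsilon$ has two difficulties.

(1) It uses nested cases, according to the largest cost in an optimal solution and the threshold at which a candidate crosses the residual budget.

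(2) It does not account for elements that the matroid rejects.

This raises two questions.

**Q1: Is the claimed guarantee achievable for SMMB?**

**Q2: Does it have a short proof?**

**Our contributions and techniques.** We answer both positively.

- First, we analyze one scan that offers each element to several solutions and makes at least $k$ of them go without it. A single inequality (Lemma 4.2) accounts for non-monotonicity, the matroid and the costs. It also supplies the upper bound for our estimate of the optimum.
- Second, we repeat the scan with decreasing $k$ and add up the inequalities. This proves the factor $6$ with $O(n)$ queries (Theorem 5.2). The density threshold stays fixed within a run, so no stopping times or greedy prefixes need to be tracked. Only textbook facts about matroids and submodularity are assumed.
- Finally, we give a counterexample to ITW (Proposition 6.1). What we prove is therefore the full guarantee of Theorem 5.3 of (Anonymous), for a different algorithm.

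That manuscript also announces parallel algorithms for a cardinality constraint. They concern a different problem and are not treated here.

**Paper Organization.** Section 2 reviews earlier work and credits the ideas we borrow. Section 3 fixes notation. Section 4 analyzes one scan, and Section 5 proves the main theorem. Section 6 contains the counterexample, and Section 7 closes with open questions.

## 2. Related Works

**Submodular Maximization under a Matroid Constraint.** Exchanging elements according to stored marginal gains goes back to (Chakrabarti & Kale, 2015). We measure gains against a superset that retains the evicted elements, as in QuickSwap (Balkanski et al., 2024), whose authors credit the monotone version to Dütting et al. Repeating such a scan, with the insertion order preserved and a changing exchange threshold, appears in (Huang et al., 2020). These are the closest predecessors of our scan. Lemma 4.1 is the standard charging bound for such algorithms.

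**Non-monotone Objectives.** Competing disjoint solutions are used by (Kuhnle, 2019; Han et al., 2020; Feldman et al., 2023). Lemma 3.2 is the sampling lemma of (Buchbinder et al., 2014). Our solutions overlap, and the permitted overlap grows slowly. This imitates the inclusion probabilities of their random greedy algorithm, which (Buchbinder & Feldman, 2018) derandomized by linear programming. The step we believe to be new is to tie the overlap quota to the exchange threshold so that the scans telescope.

**Submodular Maximization under a Knapsack Constraint.** Without a matroid, (Pham et al., 2023) obtained the deterministic factor $6+\epsilon$ with linearly many queries. It was improved to $5+\epsilon$ (Pham, 2024) and $4+\epsilon$ (Liu & Zhang, 2026). We borrow two ideas from the knapsack literature. One is to handle the costliest optimal element through one-element augmentations (Yaroslavtsev et al., 2020). The other is to estimate the optimum with a threshold proportional to the current value (Kuhnle, 2021; Li et al., 2022; Pham et al., 2023). Both also appear in (Anonymous).

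**Submodular Maximization under Both Constraints.** Fixed density thresholds are used by (Badanidiyuru & Vondrák, 2014; Mirzasoleiman et al., 2016; Feldman et al., 2023). Adding partial enumeration gives the factor $5+2\sqrt2+\epsilon$ for SMMB (Gu et al., 2023). We know of no earlier valid proof of the factor $6+\epsilon$ for SMMB with linearly many queries.

## 3. Preliminaries

Let $E$ have $n$ elements, and let $f:2^E\to\mathbb R_{\ge0}$ be submodular with $f(\emptyset)=0$. We write $S+e$ and $S-e$ for insertion and deletion, and $f(e|S)=f(S+e)-f(S)$. A *query* is one evaluation of $f$.

Let $(E,\mathcal I)$ be a matroid of rank $r$. If $S$ is independent and $S+e$ is not, then $S+e$ contains a unique circuit. Deleting any element of that circuit restores independence.

**Definition 3.1 (SMMB).** Given additive costs $c(e)\ge0$ and a budget $B>0$, a set $S$ is *feasible* if $S\in\mathcal I$ and $c(S)\le B$. The task is to maximize $f$ over feasible sets.

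We denote an optimal solution by $O$ and set $\mathsf{opt}=f(O)$. After discarding unusable elements, we may assume that every singleton is feasible. We also assume $\mathsf{opt}>0$, since otherwise every feasible set is optimal.

In a list $A=(a_1,\dots,a_q)$ of distinct elements, the *weight* of $a_j$ is $w(a_j)=f(a_j|\{a_1,\dots,a_{j-1}\})$. Appending an element leaves the existing weights unchanged. By submodularity, deleting elements can only increase the remaining weights. Hence
$$w(A)=f(A),\qquad w(Q)\le f(Q)\quad\text{for all }Q\subseteq A. \tag{1}$$

**Lemma 3.2.** *If every element is missing from at least $k$ of the sets $A_1,\dots,A_\ell$, then $\sum_i f(P\cup A_i)\ge kf(P)$ for every $P\subseteq E$.*

*Proof.* Replace two incomparable sets by their union and intersection. This preserves the number of sets containing each element, and by submodularity it does not increase the sum. It strictly increases $\sum_i|A_i|^2$, so repeating it ends in a chain. The $k$ smallest sets of the chain are empty, and the other sets contribute non-negative terms. ∎

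## 4. Scan, a One-Pass Procedure for the SMMB Problem

Scan (Algorithm 1) updates independent lists $S_1,\dots,S_\ell$. Its parameters are an integer $1\le k<\ell$, a density $\lambda\ge0$ and a capacity $C$. It requires that every element is initially missing from at least $k+1$ lists.

The list $A_i$ holds everything that has belonged to $S_i$ during this scan, and $w_i$ denotes the weights of $A_i$. Offering an element to $S_i$ has a *price* $p_i$, a *gain* $g_i$ and a *surplus* $\sigma_i$. Ties are broken in any fixed way.

**Algorithm 1** Scan$(k,\lambda,C)$

```
 1: A_i ← S_i for all i, keeping insertion order; compute the weights w_i
 2: for each e ∈ E do
 3:    I ← {i : e ∉ A_i}
 4:    for each i ∈ I do                              (offer e to S_i)
 5:       if S_i + e is independent then Z_i ← S_i + e, p_i(e) ← 0
 6:       else let x be a lightest element other than e in the circuit
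             of S_i + e;  Z_i ← S_i − x + e,  p_i(e) ← w_i(x)
 7:       g_i(e) ← f(e|A_i) − p_i(e)
 8:       σ_i(e) ← g_i(e) − p_i(e)/k − λ c(e)
 9:       if c(Z_i) ≤ B then record Z_i and its value f(Z_i)
10:    J ← {i ∈ I : σ_i(e) > 0 and c(Z_i) ≤ C}
11:    if |J| > |I| − k then keep in J only the |I| − k indices
          of largest surplus
12:    for each i ∈ J do S_i ← Z_i; append e to A_i   (accept the offer)
```

The sets $S_i\subseteq A_i$ remain independent. An accepted offer raises $w_i(S_i)$ by $g_i(e)>0$ and gives $e$ a weight greater than $p_i(e)+\lambda c(e)$. We always start from empty lists, and Line 1 can only raise the weights of retained elements, so all weights are positive.

In Line 11 we have $|I|-k\ge1$. That line also ensures that every element ends up missing from at least $k$ of the $A_i$.

A scan makes at most $2\ell n$ queries. Indeed, each pair $(e,i)$ needs either one query in Line 1 or at most two in Lines 7 and 9.

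The analysis uses the following notation.

- $W^-$ and $W$ are the values of $\sum_iw_i(S_i)$ after Line 1 and at the end of the scan.
- $R(e)$ is the set of indices that declined $e$. These are exactly the $i$ with $e\notin A_i$ at the end.
- $\pi(e)=\sum_{i\in R(e)}p_i(e)$ and $G(e)=\sum_{i\in R(e)}g_i(e)$.

**Lemma 4.1.** *If $P$ is independent, then $\sum_{o\in P}\pi(o)\le W$.*

*Proof.* Fix $i$ and $t>0$, and let $S_i^t=\{x\in S_i:w_i(x)\ge t\}$. An evicted element is spanned by the rest of its circuit, and all those elements, including the new one, are at least as heavy. So the span of $S_i^t$ never shrinks during the scan.

An element offered at price at least $t$ lies in this span at that moment, and hence also at the end. Since $P$ is independent, at most $|S_i^t|$ of its elements are offered to $S_i$ at price at least $t$, where $S_i^t$ is now the final set. Integrating over $t>0$ bounds the total price of the offers from $P$ to $S_i$ by the final $w_i(S_i)$. Now sum over $i$. ∎

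**Lemma 4.2.** *Let $P$ be independent, and suppose that $c(Z_i)\le C$ in every offer of an element of $P$. Then*
$$kf(P)\le\frac{(k+1)^2}{k}\,W-kW^-+\sum_{o\in P}\min\{\ell\lambda c(o),\,G(o)\}. \tag{2}$$
*This remains true if the density in Line 8 varies from element to element within $[0,\lambda]$.*

*Proof.* Let $s(e)\ge0$ be the total surplus of the accepted offers of $e$. Let $D$ be the total evicted weight, which equals the total price of all accepted offers. Summing the gains of these offers gives
$$k(W-W^-)\ge D+k\sum_{e\in E}s(e). \tag{3}$$

For $o\in P$ we claim that $\sum_{i\in R(o)}\sigma_i(o)\le ks(o)$. This is clear if no declined offer has positive surplus. Otherwise Line 11 removed an index. Then exactly $k$ offers were declined, and each has surplus at most that of an accepted offer. This proves the claim.

By Line 8, the claim gives $G(o)\le ks(o)+\pi(o)/k+\ell\lambda c(o)$. Write $\mu(o)$ for the minimum in (2). Since $s(o)$ and $\pi(o)$ are non-negative,
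$$G(o)\le ks(o)+\pi(o)/k+\mu(o). \tag{4}$$

For the final lists, (1) gives $\sum_if(A_i)=W+D$. Each $A_i$ only grows during the scan, so $f(o|A_i)\le p_i(o)+g_i(o)$ for $i\in R(o)$. Therefore
$$
\begin{aligned}
kf(P)&\le\sum_if(P\cup A_i)&&\text{(Lemma 3.2)}\\
&\le W+D+\sum_{o\in P}\big(\pi(o)+G(o)\big)&&\text{(submodularity)}\\
&\le\Big(2+\frac1k\Big)W+D+k\sum_{o\in P}s(o)+\sum_{o\in P}\mu(o)&&\text{((4) and Lemma 4.1)}\\
&\le\Big(2+\frac1k\Big)W+k(W-W^-)+\sum_{o\in P}\mu(o)&&\text{(by (3))}.
\end{aligned}
$$
This is (2). ∎

The first application is an estimate of the optimum.

**Theorem 4.3.** *Run Scan on two empty lists with $k=1$ and $C=\infty$, setting the density to $(w_1(S_1)+w_2(S_2))/B$ before each element. The final total weight $\Gamma$ satisfies $\Gamma/6\le\mathsf{opt}\le6\Gamma$.*

*Proof.* The density never exceeds $\Gamma/B$. So (2) with $P=O$ gives $\mathsf{opt}\le4\Gamma+2\Gamma$. In particular $\Gamma>0$.

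The final sets $S_1,S_2$ are disjoint. List their elements together in scan order, and let $z$ be the first element at which the cumulative weight reaches $\Gamma/2$. Let $Q$ consist of the elements after $z$. Then $w(Q)\le\Gamma/2<w(Q+z)$.

Each element of $Q$ was accepted at density at least $\Gamma/(2B)$, so $c(Q)\le2Bw(Q)/\Gamma\le B$. Thus $\{z\}$, $Q\cap S_1$ and $Q\cap S_2$ are feasible. By (1), $\Gamma/2\le3\,\mathsf{opt}$. ∎

## 5. Repeating Scan, Algorithm QuotaSwap

QuotaSwap (Algorithm 2) tries a constant number of densities. For each density it performs a *run* of scans with decreasing $k$. Each scan leaves every element missing from at least $k$ lists, as the next scan requires.

**Algorithm 2** QuotaSwap

```
1: record every singleton and its value
2: compute Γ as in Theorem 4.3;  m ← 100,  ℓ ← 2m
3: for t = 0, 1, ..., 102 do
4:    λ ← 1.05^t · Γ/(36B);  S_1, ..., S_ℓ ← ∅
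5:    for k = 2m − 1 down to m do Scan(k, λ, B)
6: return a recorded set S* of largest value
```

**Lemma 5.1.** *Let $T\ge f(S^*)$, and let $P$ be a non-empty feasible set with costliest element $o^*$. If the density of some run satisfies $\lambda(B-c(o^*))\ge T$, then*
$$0.678\,f(P)\le3T+\lambda\,c(P-o^*).$$

*Proof.* Throughout this run, each $S_i$ is empty or recorded, and each $x\in S_i$ has weight at least $\lambda c(x)$. By (1),
$$\lambda c(S_i)\le w_i(S_i)\le f(S_i)\le T.$$
So $c(S_i)\le B-c(o^*)$, and every offer of an element of $P$ fits the budget. Hence Lemma 4.2 applies to every scan of the run.

Moreover, every offer of $o^*$ is recorded. Applying (1) to the list $A_i+o^*$ gives $w_i(S_i)+g_i(o^*)\le f(Z_i)\le T$. Taking the sets $S_i$ at the time of these offers, we get
$$G(o^*)\le\sum_{i=1}^{\ell}\big(T-w_i(S_i)\big)\le\ell T-W^-.$$

Let $W_k$ be the total weight after the scan with parameter $k$, and put $W_{2m}=0$. In that scan $W^-\ge W_{k+1}$. Set $L=\lambda c(P-o^*)$. In (2), use the second term of the minimum for $o^*$ and the first term for all other elements:
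$$kf(P)\le\frac{(k+1)^2}{k}W_k-(k+1)W_{k+1}+\ell(T+L).$$
Dividing by $(k+1)^2$ gives
$$\frac{k}{(k+1)^2}\,f(P)\le\frac{W_k}{k}-\frac{W_{k+1}}{k+1}+\frac{\ell(T+L)}{(k+1)^2}.$$

Sum over $k=m,\dots,2m-1$. The weight terms telescope to $W_m/m\le2T$. The last terms total at most $T+L$, because $\sum_k\frac1{(k+1)^2}\le\sum_k\frac1{k(k+1)}=\frac1\ell$. The coefficient of $f(P)$ is
$$\sum_{k=100}^{199}\frac{k}{(k+1)^2}\ge\sum_{k=100}^{199}\frac1{k+3}\ge\ln\frac{203}{103}>0.678.\qquad∎$$

**Theorem 5.2.** *QuotaSwap is a deterministic polynomial-time algorithm for SMMB. It makes $O(n)$ queries and returns a feasible set $S^*$ with $f(S^*)\ge\mathsf{opt}/6$. In particular, for every $\epsilon\in(0,1)$ it meets the factor and the query bound stated in Theorem 5.3 of (Anonymous).*

*Proof.* All recorded sets are feasible. The algorithm performs a constant number of scans, each taking polynomial time and $O(n)$ queries.

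Put $T=\mathsf{opt}/6$ and suppose that $f(S^*)\le T$. At most one element of $O$ costs more than $3B/4$. Let $P$ be $O$ with this element removed, if there is one. Singletons are recorded, so $f(P)\ge\mathsf{opt}-T=5T$. In particular $P\ne\emptyset$.

Let $o^*$ be a costliest element of $P$. Since $c(o^*)\le 3B/4$, Theorem 4.3 gives
$$\frac{\Gamma}{36B}\le\frac{T}{B-c(o^*)}\le\frac{4\Gamma}{B}.$$
As $1.05^{102}>144$, some run has $T\le\lambda(B-c(o^*))\le1.05\,T$. Apply Lemma 5.1 to this run.

- If $P=O$, then $f(P)=6T$ and $c(P-o^*)\le B-c(o^*)$. The lemma gives $4.068\,T\le4.05\,T$.
- If $P\ne O$, then $c(P-o^*)\le B/4-c(o^*)\le(B-c(o^*))/4$. The lemma gives $3.39\,T\le3.2625\,T$.

Both are impossible because $T>0$. ∎

**Remark 5.3.** The query count is at most $n+4n+103\cdot100\cdot400\,n<4.2\cdot10^6\,n$. We chose the constants to keep the arithmetic short and make no claim of practical speed.

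As in (Anonymous), independence tests are not counted as queries. QuotaSwap needs $O(n\log(r+1))$ of them. To find $x$ in Line 6 of Scan, sort $S_i$ by decreasing weight, find the shortest prefix spanning $e$ by binary search, and take its last element.

## 6. A Counterexample to ITW

This section explains why the algorithm had to be replaced. It is not used in the proof above.

We read the pseudocode of (Anonymous) as its accompanying text prescribes. Independence is checked at each insertion, and the subroutine TwinGreedy2 scans the elements with two queries each. If TwinGreedy2 instead recomputed all gains at every step, it would make $\Omega(n^2)$ queries on the instance below and violate the query bound.

**Proposition 6.1.** *For every $\epsilon\in(0,1)$ and every integer $r\ge45/\epsilon$, there are an instance with $3r$ elements and a scan order on which ITW returns value at most $2\,\mathsf{opt}/r$.*

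*Proof.* Take the partition matroid that allows one element from each triple $\{a_j,a_j',b_j\}$, for $j=1,\dots,r$. Let $f$ be additive, with
$$f(a_j)=f(a'_j)=1,\quad c(a_j)=c(a'_j)=1/r,\quad f(b_j)=r,\quad c(b_j)=1,\quad B=r.$$
The set of all $b_j$ is optimal, so $\mathsf{opt}=r^2$. Scan the $b_j$ last.

Every $a_j$ and $a'_j$ passes the test $f(e|S_i)\ge c(e)f(S_i)/B$ of TwinGreedy2. Both of its sets therefore become bases before any $b_j$ is scanned, and it returns value $M=r$.

The first density threshold of ITW is $19M/(6\epsilon'B)$ with $\epsilon'=\epsilon/14$, which is less than $45/\epsilon\le r$. Every element has density $r$. So both sets again become bases of value $r$ containing no $b_j$, and they never change afterwards.

Each remaining candidate of ITW is a subset of one of these bases together with at most one more element. Its value is at most $2r$. ∎

The faulty step precedes inequality (13) of (Anonymous). It asserts that an unselected optimal element has density below the last threshold, which fails for elements blocked by the matroid. The same instance refutes the factor $19$ claimed for TwinGreedy2 in Theorem 4.2 there. In our proof, Lemma 4.1 pays for such elements.

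## 7. Conclusions

SMMB admits a deterministic $6$-approximation with $O(n)$ value queries, and the proof reduces to one inequality and a telescoping sum. Two questions remain. Can the same factor be reached with a small constant in the query bound? Can the factor $4+\epsilon$, known for each constraint separately, be reached for both together with linearly many queries?

## References

Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript.

Badanidiyuru, A. and Vondrák, J. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

Balkanski, E., DiSilvio, S., Kuhnle, A., and Peng, C. Submodular maximization in exactly $n$ queries. arXiv:2406.00148, 2024.

Buchbinder, N. and Feldman, M. Deterministic algorithms for submodular maximization problems. *ACM Transactions on Algorithms*, 2018.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. In *SODA*, 2014.

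Chakrabarti, A. and Kale, S. Submodular maximization meets streaming: Matchings, matroids, and more. *Mathematical Programming*, 2015.

Feldman, M., Harshaw, C., and Karbasi, A. How do you want your greedy: Simultaneous or repeated? *Journal of Machine Learning Research*, 2023. arXiv:2009.13998.

Gu, Y.-R., Bian, C., and Qian, C. Submodular maximization under the intersection of matroid and knapsack constraints. arXiv:2307.09487, 2023.

Han, K., Cao, Z., Cui, S., and Wu, B. Deterministic approximation for submodular maximization over a matroid in nearly linear time. In *NeurIPS*, 2020.

Huang, C.-C., Thiery, T., and Ward, J. Improved multi-pass streaming algorithms for submodular maximization with matroid constraints. In *APPROX*, 2020. arXiv:2102.09679.

Kuhnle, A. Interlaced greedy algorithm for maximization of submodular functions in nearly linear time. In *NeurIPS*, 2019.

Kuhnle, A. Quick streaming algorithms for maximization of monotone submodular functions in linear time. In *AISTATS*, 2021.

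Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. In *NeurIPS*, 2022.

Liu, Z. and Zhang, Z. Linear-query deterministic approximation for non-monotone submodular maximization under a knapsack constraint. arXiv:2609.25679, 2026.

Mirzasoleiman, B., Badanidiyuru, A., and Karbasi, A. Fast constrained submodular maximization: Personalized data summarization. In *ICML*, 2016.

Pham, C. V. Enhanced deterministic approximation algorithm for non-monotone submodular maximization under knapsack constraint with linear query complexity. arXiv:2405.12252, 2024.

Pham, C. V., Tran, T. D., Ha, D. T. K., and Thai, M. T. Linear query approximation algorithms for non-monotone submodular maximization under knapsack constraint. In *IJCAI*, 2023. arXiv:2305.10292.

Yaroslavtsev, G., Zhou, S., and Avdiukhin, D. "Bring your own greedy"+max: Near-optimal 1/2-approximations for submodular knapsack. In *AISTATS*, 2020.
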